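\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathrm{B}}
\newcommand{\tG}{{G^*}}
\newcommand{\oG}{{\widehat G}}
\newcommand{\fG}{{\widetilde G}}
\newcommand{\hN}{\widehat N}
\newcommand{\smax}{s_{\max}}
\newcommand{\Rows}{\mathsf{Rows}}
\newcommand{\Expand}{\mathsf{Expand}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Pool}{\mathcal{P}}

\title{Recovering the metric behind a perturbed network from a dense seed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G^*_r$ be the $r$-neighborhood graph of $n$ points sampled from a doubling measure on an unknown compact geodesic space, in which every ball of radius $r/2$ has mass at least $s$. We observe this graph after each edge is deleted with probability $p$ and each non-edge is inserted with probability $q$. Parthasarathy, Sivakoff, Tian and Wang recovered its shortest path metric within a factor of $2$ when $sn=\omega(\ln n)$, $p\le 1/4$, and $q$ is not much larger than $s$.

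We treat all known $p,q$ with $p+q<1$. If $\frac{(1-p-q)^2}{(1-p)(1-q)}\,sn\ge C\ln n$, where $C$ depends on $\eps$ and the doubling constant, then with high probability we compute a graph $\fG$ with $G^*_r\subseteq\fG\subseteq G^*_{(1+\eps)r}$. This gives every shortest path distance up to a factor $1+2\eps$ and an additive $1$, and it yields a $\sqrt2$-approximation. Already on a circle, the condition is necessary up to the constant, and the factor $\sqrt 2$ cannot be lowered when $p+q\ge n^{-1/3}$. The algorithm takes polynomial time apart from finding one dense subgraph in each half of the network. That step is also polynomial if the densest part of the space satisfies a Kesten--Stigum type condition or a log-density condition.
\end{abstract}

\section{Introduction}

Many networks record which objects are close to each other in a space that cannot be observed directly. When the record is accurate, shortest paths in the network follow geodesics of that space. Real records have missing links and spurious links, and the small-world model of Watts and Strogatz \cite{WS} shows how few spurious links it takes to make almost all paths short. It is therefore natural to ask how much noise a network can carry before its original metric is lost.

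Parthasarathy, Sivakoff, Tian and Wang \cite{PSTW} posed this question in a general model. The true graph $\tG=G^*_r$ joins two of $n$ random points of a compact geodesic space when their distance is at most $r$. The sampling measure is $L$-doubling, and it gives mass at least $s$ to each ball of radius $r/2$. Edges are then deleted with probability $p$ and inserted with probability $q$. Their main theorem \cite[Theorem 4.4]{PSTW} says that discarding the edges of small Jaccard index leaves a $2$-approximation of the shortest path metric $d_\tG$. It assumes $sn=\omega(\ln n)$, $p\le 1/4$ and $q\le\min\{1/8,cs\}$. The bounds on the Jaccard threshold in \cite[Lemmas 4.2 and 4.3]{PSTW} are compatible only if $q\le s\,(sn/\ln n)^{1/4}$.

\paragraph{Our work.}
We improve both the accuracy and the range of noise, in the same class of spaces. Suppose that $p$ and $q$ are known and $p+q<1$, and put
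\begin{equation}\label{eq:lambda}
\lambda=\frac{(1-p-q)^2}{(1-p)(1-q)} .
\end{equation}
Let $0<\eps\le 1/2$. If $\lambda sn\ge C(L,\eps)\ln n$, then with high probability our algorithm returns a graph $\fG$ such that
\[
G^*_r\subseteq \fG\subseteq G^*_{(1+\eps)r}
\qquad\text{and}\qquad
d_\fG\le d_\tG\le\big\lceil(1+2\eps)\,d_\fG\big\rceil
\]
(Theorem \ref{thm:main}). Thus every deleted edge is restored, and no edge longer than $(1+\eps)r$ survives. In particular, $\sqrt2\,d_\fG$ is a $\sqrt2$-approximation of $d_\tG$.

Both the condition and the factor are tight on the circle (Theorem \ref{thm:lower}, for $s<1/10$ under the density assumption of \cite{PSTW}). If $\lambda sn\le\frac1{50}\ln n$, every estimator errs by a factor $\Omega(s^{-1/2})$. If $p+q\ge n^{-1/3}$, no estimator achieves a factor below $\sqrt2$.

The only expensive step is to find a \emph{seed}, that is, a sufficiently large and dense subgraph located anywhere in the space. The rest of the network is then recovered in polynomial time, including its sparsest parts. The cost is therefore governed by the \emph{largest} mass $\smax$ of a ball of radius $r/2$. We find a seed in polynomial time if
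\[
(1-p-q)\,\smax n\ge C\sqrt{nq(1-q)},
\]
which covers the range of \cite{PSTW}. We also do so if $1-p\ge(\smax n)^{-\tau_0}$ and $q\le n^{-\tau_1}$ for constants $0<\tau_0<\tau_1<1$; in this case $C$ depends on $\tau_0$ and $\tau_1$ as well.

\paragraph{Remarks and discussion.}
The closest later result in this model is due to Kahle, Tian and Wang \cite{KTW}. They filter edges by the size of the largest clique containing them. This tolerates many more insertions than the Jaccard filter; for $p=0$ it suffices that $q$ be small. Their approximation factor is $3$, and they assume in addition that $\smax=O(s)$.

More is known when the hidden space is a circle. Cai, Liang and Rakhlin \cite{CLR} reconstruct neighborhoods in the Watts--Strogatz ring. Mao, Wein and Zhang \cite{MWZ1,MWZ2} find low-degree and information-theoretic thresholds for the uniform measure on the circle, with the error averaged over pairs of nodes. When $(1-p)/q$ lies between two constants larger than $1$, their low-degree threshold agrees with our first polynomial-time condition up to a factor $n^{o(1)}$. An averaged guarantee does not by itself control $d_\tG$, since one remaining short-cut can destroy the metric.

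For general metric measure spaces, Huang, Jiradilok and Mossel \cite{HJM} recover distances at the optimal sample size by an exhaustive search for dense sets. They require the edge probability to be a bi-Lipschitz function of the distance near $0$. This excludes the present model, where that function is constant on $[0,r]$.

Several of our tools come from earlier work. Growing a reconstruction from a seed appears in the Amoeba algorithm of Abraham, Chechik, Kempe and Slivkins \cite{ACKS}, and in geometric community detection with known positions \cite{GNW}. Grothendieck's inequality was applied to sparse random networks by Gu\'edon and Vershynin \cite{GV}. Leaving out one node at a time is a standard refinement for block models \cite{GMZZ}. Our last seed finder adapts the caterpillar procedure of Bhaskara et al.\ \cite{BCCFV}, and its condition corresponds to the threshold for block models with many communities \cite{CMSW,CGV}. The main new step is a propagation procedure that needs no knowledge of the geometry, allows very uneven degrees, and does not accumulate errors.

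The improvement has a price. Unlike the Jaccard filter, our algorithm takes $p$ and $q$ as input and solves semidefinite programs, and our constants are large.

\section{Model and problem}\label{sec:model}

Let $(X,d)$ be a compact geodesic metric space. We write $\B(x,t)$ for the closed ball with center $x$ and radius $t$.

\begin{definition}[Doubling measure]
A Borel probability measure $\mu$ on $X$ is \emph{$L$-doubling} if $0<\mu(\B(x,2t))\le L\,\mu(\B(x,t))$ for all $x\in X$ and $t>0$.
\end{definition}

The same condition for open balls, used in \cite{PSTW}, implies this one by taking limits. We regard $L\ge2$ as a constant and put $\alpha=\log_2L$. If $d(x,y)\le R$ and $0<t\le R$, then $\B(x,R)\subseteq\B(y,2R)$, and hence
\begin{equation}\label{eq:doubling}
\mu(\B(x,R))\le(4R/t)^\alpha\,\mu(\B(y,t)).
\end{equation}
Geodesics give the following fact. If $0<t\le\min\{a,b\}$ and $d(x,y)\le a+b-2t$, then
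\begin{equation}\label{eq:lens}
\B(x,a)\cap\B(y,b)\text{ contains a ball of radius }t.
\end{equation}
Its center is the point at distance $\min\{d(x,y),a-t\}$ from $x$ on a geodesic to $y$.

\paragraph{Network model.}
The node set $V$ consists of $n$ labeled points drawn independently from an $L$-doubling measure $\mu$. The graph $G^*_t$ joins all pairs of nodes at distance at most $t$, and the \emph{true graph} is $\tG=G^*_r$.

\begin{definition}[Observed graph \cite{PSTW}]
Given $V$, the graph $\oG$ contains each edge of $\tG$ with probability $1-p$ and each other pair of nodes with probability $q$, all independently.
\end{definition}

We assume $\Delta:=1-p-q>0$. (If $p+q>1$, pass to the complement of $\oG$.) Since $(1-p)(1-q)=\Delta+pq$, the number $\lambda$ in \eqref{eq:lambda} satisfies $0<\lambda\le\Delta\le1$. Let
\[
0<s\le\inf_{x\in X}\mu(\B(x,r/2)),\qquad \smax=\max_{x\in X}\mu(\B(x,r/2)),\qquad k=\lceil \smax n\rceil .
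\]
The maximum exists by upper semicontinuity. All of $X,\mu,r,p,q$ may depend on $n$. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$.

\paragraph{Problem statement and main results.}
Write $d_G$ for the shortest path metric of an unweighted graph $G$. As in \cite{PSTW}, a function $d'$ on pairs of nodes is a \emph{$c$-approximation} of $d_\tG$ if $\frac1c\,d_\tG\le d'\le c\,d_\tG$ on all pairs. Our algorithm receives $\oG$, $p$, $q$, $L$ and $\eps$. It is not given $X$, $\mu$, $r$, $s$ or $\smax$.

Theorem \ref{thm:seeded} recovers the metric from seeds. Section \ref{sec:seeds} finds the seeds and concludes with the main result, Theorem \ref{thm:main}. The lower bounds are in Theorem \ref{thm:lower}.

\section{Recovering the shortest path metric from seeds}\label{sec:recover}

In the proofs of this section and the next we rescale $d$ so that $r=1$. For $x\in X$ put
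\[
V(x,t)=V\cap\B(x,t),\qquad N(x)=V(x,1),\qquad D(x)=|N(x)|,\qquad \nu(x)=|V(x,30)| .
\]
For a node $u$, the set $N(u)$ consists of $u$ and its true neighbors.

We first fix the constants. Let $\eps\in(0,1/2]$, and let $\zeta\in(0,1/2]$ be a density parameter, to be chosen in Section \ref{sec:seeds}. Put $\beta=\log_3(1+L^{-3})$ and
\[
\varphi(t)=(t/1000)^\alpha,\qquad \psi(t)=4L^2(12t)^\beta .
\]
Define, in this order,
\begin{gather*}
\theta=\tfrac18\varphi(1/4),\qquad \kappa=\tfrac12\varphi(\eps/2),\qquad t_0=\psi^{-1}(\kappa/2),\qquad
\delta=\tfrac1{16}\min\{\varphi(t_0/2),\theta^2\},\\
\rho=\tfrac12\psi^{-1}(\delta/2),\qquad \eta=10^{-4}\zeta^2\theta^4\delta\,\varphi(2\rho),\qquad
m=\Big\lceil\frac{18\ln n}{\lambda\eta^2}\Big\rceil .
\end{gather*}
Since $\varphi(t)\le t\le\psi(t)$ on $(0,1]$, we have $4\rho\le\delta$ and $32\delta\le t_0\le\kappa/2\le\eps/8$. Our one assumption on the parameters is the following.

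\begin{description}
\item[\textsf{[Assumption-S]}:] $\lambda sn\ge C\ln n$, where $C=\max\{19\eta^{-4},(160c_0L)^2\}$ and $c_0$ is the absolute constant in \eqref{eq:BvH}.
\end{description}

It implies $m\le\eta^2sn$. For fixed $L$ and $\zeta$, the constant $C$ is at most a polynomial in $1/\eps$.

The first lemma collects what we need about the sample. Its proof uses standard arguments and is in Appendix \ref{app:sample}.

\begin{lemma}\label{lem:sample}
Under \textsf{Assumption-S}, the following event $\Ev_1$ has probability $1-O(n^{-2})$. For all $x,y\in X$:
\begin{enumerate}
\item[(G1)] If $d(x,y)\le30$ and $2\rho\le t\le1$, then $|V(y,t)|-1\ge\varphi(t)\,\nu(x)$.
\item[(G2)] If $\rho\le t\le1/2$, then $|V(x,1+t)\setminus V(x,1-t)|\le\psi(t)D(x)$. In particular, $|N(x)\sd N(y)|\le\psi(t)D(x)$ when $d(x,y)\le t$.
\item[(G3)] $V(x,\rho)\ne\emptyset$ and $m/\eta\le D(x)\le2L^2k$. Also $|V(x,R)|\le2(8R+8)^\alpha k$ for all $R>0$.
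\item[(G4)] There is a set $Z\subseteq X$ with $|Z|<n$, not depending on $x$, with the following property. For every $S\subseteq V(x,2)$, some $z\in Z\cap\B(x,3)$ satisfies $|S\cap\B(z,1/4)|\ge4\theta|S|$.
\end{enumerate}
\end{lemma}

We next describe the noise. Let $A$ be the $V\times V$ matrix with $A_{uv}=1$ if $d(u,v)\le1$ and $A_{uv}=0$ otherwise. Define the observable matrix $Y$ by $Y_{uu}=1$ and
\[
Y_{uv}=\frac{\mathbf 1\{(u,v)\in E(\oG)\}-q}{\Delta}\quad(u\ne v),
\]
and put $W=Y-A$. The diagonal of $W$ is zero. Given $V$, its entries above the diagonal are independent and centered. Both $p(1-p)$ and $q(1-q)$ are at most $(1-p)(1-q)$, so
\begin{equation}\label{eq:W}
|W_{uv}|\le1/\Delta\le1/\lambda,\qquad \operatorname{Var}W_{uv}\le1/\lambda .
\end{equation}
For a matrix $H$, let $H[S]$ be its restriction to $S\times S$, and let $H(S,T)$ be the \emph{average} of its entries over $S\times T$. We abbreviate $H(\{w\},T)$ to $H(w,T)$.

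\begin{lemma}\label{lem:noise}
The following event $\Ev_2$ has probability at least $1-2n^{-m}$:
\[
|W(S,T)|\le\eta\quad\text{for all }S,T\subseteq V\text{ with }|S|,|T|\ge m .
\]
On $\Ev_2$, for every $T$ with $|T|\ge m$, fewer than $m$ nodes $w$ have $W(w,T)>\eta$, and fewer than $m$ have $W(w,T)<-\eta$.
\end{lemma}

\begin{proof}
By averaging over subsets, it suffices to treat $|S|=|T|=m$. Then $m^2W(S,T)=\sum_ec_eW_e$, where $e$ runs over unordered pairs, $c_e\in\{0,1,2\}$ and $\sum c_e\le m^2$. By \eqref{eq:W} and Bernstein's inequality,
\[
\Prob\big[|W(S,T)|>\eta\big]\le2\exp\Big(-\frac{\lambda\eta^2m^2}{4+4\eta/3}\Big)\le2n^{-3m}.
\]
There are at most $n^{2m}$ pairs $(S,T)$. For the last statement, $m$ exceptional nodes of the same sign would form a set $S$ violating the bound.
\end{proof}

The event $\Ev_2$ covers all large sets at once, so it applies to sets chosen after looking at $\oG$. Sections \ref{subsec:local} and \ref{subsec:prop} are deterministic, and \emph{they assume that $\Ev_1$ and $\Ev_2$ hold}.

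\subsection{Local recovery}\label{subsec:local}

Fix a node $u$ and put $V'=V\setminus\{u\}$. Until Section \ref{subsec:metric} all procedures read only $Y[V']$, and all sets they produce are subsets of $V'$. By (G1), the bound $\varphi(t)\nu(x)$ holds for $|V'\cap\B(y,t)|$.

For a matrix $H$ define
\[
\|H\|_\square=\max_{S,T}\Big|\sum_{v\in S,\,w\in T}H_{vw}\Big|,\qquad
\|H\|_{\rm G}=\max\sum_{v,w}H_{vw}\langle a_v,b_w\rangle ,
\]
where the second maximum is over unit vectors $a_v,b_w$. The norm $\|H\|_{\rm G}$ is the value of a semidefinite program, and Grothendieck's inequality gives $\|H\|_\square\le\|H\|_{\rm G}\le8\|H\|_\square$; see \cite{AN}.

\begin{description}
\item[$\Rows(S)$:] If $|S|<2m$, return the empty family. Otherwise find $P\in[0,1]^{S\times S}$ that minimizes $\|P-Y[S]\|_{\rm G}$ up to an additive error $\eta|S|^2$. Return the sets $R_v=\{w\in S:P_{vw}\ge1/2\}$ for $v\in S$.
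\end{description}

By duality this minimization is again a semidefinite program, so it takes polynomial time.

\begin{lemma}\label{lem:rows}
Let $|S|\ge2m$, and let $K,I,O\subseteq S$ with $K\neq\emptyset$. Suppose that $A=1$ on $K\times I$ and $A=0$ on $K\times O$. Then some $R\in\Rows(S)$ satisfies
\[
|I\setminus R|+|O\cap R|\le160\,\eta|S|^2/|K| .
\]
\end{lemma}

\begin{proof}
For $T\subseteq S$, either $|T|\ge m$, or $\mathbf 1_T=\mathbf 1_S-\mathbf 1_{S\setminus T}$ with $|S\setminus T|\ge m$. Hence $\Ev_2$ gives $\|W[S]\|_\square\le4\eta|S|^2$. The matrix $A[S]$ is feasible, so $\|P-Y[S]\|_{\rm G}\le33\eta|S|^2$. It follows that $\|P-A[S]\|_\square\le40\eta|S|^2$, and therefore
\[
\sum_{v\in K}\Big(\sum_{w\in I}(1-P_{vw})+\sum_{w\in O}P_{vw}\Big)\le80\,\eta|S|^2 .
\]
All terms are non-negative, and each $w\in(I\setminus R_v)\cup(O\cap R_v)$ contributes at least $1/2$ to the bracket of $v$. Choose the $v$ with the smallest bracket.
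\end{proof}

\begin{definition}
A set $S\subseteq V$ is a \emph{seed} if $|S|\ge m/\eta$ and $Y(S,S)\ge\zeta$. A set $R\subseteq V$ is \emph{centered at} $z\in X$ if $|R|\ge m$ and $|R\setminus\B(z,2)|\le\theta^2|R|$. It \emph{fits} $x\in X$ if $|R\sd N(x)|\le\delta D(x)$.
\end{definition}

Whether a set is a seed can be checked from $\oG$. The next two lemmas turn a seed into a centered set, and a centered set into sets that fit all nearby points.

\begin{lemma}\label{lem:start}
If $S\subseteq V'$ is a seed, then some member of $\Rows(S)$ is centered at some point.
\end{lemma}

\begin{proof}
We have $A(S,S)\ge\zeta-\eta\ge\zeta/2$, so some $v\in S$ has $|S\cap N(v)|\ge\zeta|S|/2$. By (G4) there is a point $y$ such that $K=S\cap\B(y,1/4)$ has at least $2\theta\zeta|S|$ elements. Apply Lemma \ref{lem:rows} with $I=K$ and $O=S\setminus\B(y,2)$. It gives $R$ with
\[
|K\setminus R|+|R\setminus\B(y,2)|\le\frac{40\eta}{\theta^2\zeta^2}|K|\le\frac{\theta^2}2|K| .
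\]
Thus $|R|\ge|K|/2\ge\theta\zeta m/\eta\ge m$, and $R$ is centered at $y$.
\end{proof}

Let $\Gamma(R)=\{w\in V':Y(w,R)\ge\theta\}$, with $\Gamma(\emptyset)=\emptyset$. We apply $\Gamma$ sixteen times and then denoise:
\[
\Expand(R)=\Rows\big(\Gamma^{16}(R)\big).
\]

\begin{lemma}\label{lem:expand}
If $R\subseteq V'$ is centered at $z$, then for every $x\in\B(z,4)$ some member of $\Expand(R)$ fits $x$.
\end{lemma}

\begin{proof}
Since $\eta<\theta/2$, Lemma \ref{lem:noise} has the following consequence whenever $|S|\ge m$.
\begin{itemize}
\item[$(*)$] $\Gamma(S)$ omits fewer than $m$ of the nodes $w\in V'$ with $A(w,S)\ge2\theta$, and contains fewer than $m$ of those with $A(w,S)\le\theta/2$.
\end{itemize}
By (G4) there is $y\in\B(z,3)$ with $|R\cap\B(y,1/4)|\ge2\theta|R|$. Write $\nu=\nu(y)$, so that $m\le\eta\nu$ by (G3). Say that $S$ has \emph{type} $(a,b)$ if it omits fewer than $m$ nodes of $V'\cap\B(y,a)$ and has fewer than $m$ nodes outside $\B(y,b)$.

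Nodes $w\in\B(y,3/4)$ have $A(w,R)\ge2\theta$. Nodes $w\notin\B(y,6)$ lie outside $\B(z,3)$, so they have $A(w,R)\le\theta^2\le\theta/2$. By $(*)$, the set $\Gamma(R)$ has type $(3/4,6)$.

Suppose now that $S$ has type $(a,b)$ with $1/4\le a\le b\le30$. By (G1), every ball of radius $1/4$ inside $\B(y,a)$ contains at least $8\theta\nu-m\ge4\theta\nu$ nodes of $S$. In particular,
\begin{equation}\label{eq:size}
2m\le4\theta\nu\le|S|\le\nu+m\le2\nu .
\end{equation}
If $d(y,w)\le a+1/2$, then $\B(y,a)\cap\B(w,1)$ contains such a ball by \eqref{eq:lens}, so $A(w,S)\ge2\theta$. If $d(y,w)>b+1$, then $A(w,S)\le m/|S|\le\eta/(4\theta)\le\theta/2$. By $(*)$, the set $\Gamma(S)$ has type $(a+1/2,b+1)$.

It follows that $S=\Gamma^{16}(R)$ has type $(8.25,21)$ and satisfies \eqref{eq:size}. Let $x\in\B(z,4)$. Then $\B(x,1)\subseteq\B(y,8)$. Allowing for the node $u$, we get $|N(x)\setminus S|\le m\le\delta D(x)/4$. Put
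\[
K=S\cap\B(x,2\rho),\qquad I=S\cap\B(x,1-2\rho),\qquad O=S\setminus\B(x,1+2\rho).
\]
By (G1), $|K|\ge\varphi(2\rho)\nu-m\ge\varphi(2\rho)\nu/2$ and $D(x)\ge\theta\nu$. Lemma \ref{lem:rows} gives $R'\in\Rows(S)$ with
\[
|I\setminus R'|+|O\cap R'|\le\frac{1280\,\eta\nu}{\varphi(2\rho)}\le\frac{\delta\theta\nu}4\le\frac{\delta D(x)}4 .
\]
Any other element of $R'\sd N(x)$ lies in $N(x)\setminus S$ or in $V(x,1+2\rho)\setminus V(x,1-2\rho)$. By (G2), the latter set has at most $\psi(2\rho)D(x)=\delta D(x)/2$ elements. Hence $R'$ fits $x$.
\end{proof}

\subsection{Propagation}\label{subsec:prop}

The output of $\Expand$ also contains useless sets, and expanding all of them repeatedly could take exponential time. We prune them with two tests that use only $Y[V']$. A set $R$ is an \emph{anchor} if $|R|\ge m$ and at least $m$ nodes $w\in V'$ have $Y(w,R)\ge1-\theta^2/2$. Two anchors $R$ and $R'$ \emph{touch} if $Y(R,R')\ge3\theta^2$.

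\begin{description}
\item[\textsf{Propagation from $S$}:] Start with the pool $\Pool=\bigcup_{R\in\Rows(S)}\Expand(R)$. While $\Pool$ contains an anchor $R$ that touches no previously selected anchor, select $R$ and add the members of $\Expand(R)$ to $\Pool$. Stop after at most $n$ selections.
\end{description}

On every input this takes polynomial time and gives $|\Pool|\le2n^2$.

\begin{lemma}\label{lem:prop}
If $S\subseteq V'$ is a seed, then for every $x\in X$ the final pool contains a set that fits $x$.
\end{lemma}

\begin{proof}
We make three observations.

\emph{Every anchor $R$ is centered.} By Lemma \ref{lem:noise}, one of the $m$ nodes $w$ in the definition has $A(w,R)\ge1-\theta^2/2-\eta\ge1-\theta^2$. Call this node $z_R$. Then $|R\setminus\B(z_R,1)|\le\theta^2|R|$.

\emph{Fewer than $n$ anchors are selected.} By (G4), each anchor $R$ has a point $y_R\in Z$ with $|R\cap\B(y_R,1/4)|\ge2\theta|R|$. If $y_R=y_{R'}$, then $Y(R,R')\ge4\theta^2-\eta\ge3\theta^2$. Hence the selected anchors have distinct points $y_R$, and $|Z|<n$. So when the procedure ends, every anchor in the pool touches a selected anchor.

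\emph{A set $R$ that fits $x$ is an anchor, and it can touch an anchor $R'$ only if $d(x,z_{R'})\le3$.} We have $|R|\ge D(x)/2\ge m$. By (G1) and (G3), at least $2m$ nodes $w$ lie in $V'\cap\B(x,2\rho)$. By (G2), each of them has $|R\setminus N(w)|\le\frac32\delta D(x)\le3\delta|R|$. At least $m$ of them therefore have $Y(w,R)\ge1-3\delta-\eta\ge1-\theta^2/2$, so $R$ is an anchor. Moreover $|R\setminus\B(x,1)|\le2\delta|R|\le\theta^2|R|$. If $d(x,z_{R'})>3$, then $A=0$ on $N(x)\times N(z_{R'})$, and so $Y(R,R')\le2\theta^2+\eta<3\theta^2$.

By Lemmas \ref{lem:start} and \ref{lem:expand}, the initial pool contains a set that fits some point. Hence at least one anchor is selected. Let $X_0$ be the union of the balls $\B(z_R,3)$ over the selected anchors $R$, and let $x$ be within distance $1$ of $X_0$. By Lemma \ref{lem:expand}, the pool contains a set that fits $x$. This set is an anchor, so it touches a selected anchor, and thus $x\in X_0$. The non-empty set $X_0$ therefore contains its own $1$-neighborhood. Since $X$ is geodesic, $X_0=X$, and the argument just given applies to every $x\in X$.
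\end{proof}

\subsection{From the pool to the metric}\label{subsec:metric}

So far each step could misplace up to $m$ nodes. We now use the edges at $u$, which have not been read, to obtain a guarantee for every node.

Suppose that for each $u\in V$ a set $S_u\subseteq V\setminus\{u\}$ is computed from $Y[V\setminus\{u\}]$, possibly with independent random bits. Let $\Pool_u$ be the pool obtained by propagation from $S_u$ in $V\setminus\{u\}$. Let $\hN(u)$ be a member of $\Pool_u$ that maximizes
\[
F_u(R)=\sum_{w\in R}\big(Y_{uw}-\tfrac12\big).
\]
If the pool is empty, put $\hN(u)=\{u\}$.

\begin{lemma}\label{lem:select}
There is an event $\Ev_3$ of probability at least $1-4/n$ with the following property. If $\Ev_1,\Ev_2,\Ev_3$ hold and every $S_u$ is a seed, then
\begin{equation}\label{eq:nbhd}
|\hN(u)\sd N(u)|\le4\delta D(u)\quad\text{for all }u\in V .
\end{equation}
\end{lemma}

\begin{proof}
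Fix $u$, and condition on the positions of all nodes, on $Y[V\setminus\{u\}]$ and on the random bits. This determines $\Pool_u$, while the entries $W_{uw}$ remain independent and centered. For $R\in\Pool_u$ put $e(R)=|R\sd N(u)|$. Then
\[
F_u(R)=F_u(N(u))-\tfrac12e(R)+\xi(R),\qquad
\xi(R)=\sum_{w\in R\setminus N(u)}W_{uw}-\sum_{w\in N(u)\setminus R}W_{uw}.
\]
Let $t=e(R)/4+40\lambda^{-1}\ln n$. Since $e(R)\le4t$, Bernstein's inequality and \eqref{eq:W} give
\[
\Prob\big[|\xi(R)|>t\big]\le2\exp\Big(-\frac{\lambda t^2}{2(e(R)+t/3)}\Big)\le2e^{-3\lambda t/26}\le2n^{-4}.
\]
Let $\Ev_3$ be the event that none of these deviations occurs, for any $u$ and any $R\in\Pool_u$. There are at most $2n^3$ of them, so $\Prob[\Ev_3]\ge1-4/n$.

By Lemma \ref{lem:prop}, some $R_0\in\Pool_u$ has $e(R_0)\le\delta D(u)$. On $\Ev_3$, the inequality $F_u(\hN(u))\ge F_u(R_0)$ yields
\[
e(\hN(u))\le3e(R_0)+320\lambda^{-1}\ln n\le3\delta D(u)+m\le4\delta D(u).\qedhere
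\]
\end{proof}

The sets $\hN(u)$ may still contain distant nodes. We remove these with the Jaccard index, as in \cite{PSTW}, but we apply it to the estimated neighborhoods. Recall that $J(S,T)=|S\sd T|/|S\cup T|$, which is one minus the Jaccard index, is a metric on finite sets.

\begin{description}
\item[\textsf{The output graph}:] For $v\in V$ let $\mathcal T(v)=\{w\in V:J(\hN(v),\hN(w))\le\kappa\}$. For each pair of nodes $u,v$, where $u$ has the smaller label, join them in $\fG$ if and only if $|\hN(u)\cap\mathcal T(v)|\ge8\delta|\hN(u)|$.
\end{description}

In a general geodesic space, two well separated points can have the same $r$-ball. So $\mathcal T(v)$ need not lie close to $v$, and the proof below does not require it to.

\begin{theorem}[Recovery from seeds]\label{thm:seeded}
Suppose that \textsf{Assumption-S} holds and that the sets $S_u$ are computed as above. Given these sets, $\fG$ is constructed in polynomial time. Outside an event of probability $O(1/n)$, if every $S_u$ is a seed, then
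\begin{equation}\label{eq:goal}
G^*_r\subseteq\fG\subseteq G^*_{(1+\eps)r}
\qquad\text{and}\qquad
d_\fG\le d_\tG\le\big\lceil(1+2\eps)\,d_\fG\big\rceil .
\end{equation}
\end{theorem}

\begin{proof}
Assume $\Ev_1,\Ev_2,\Ev_3$, so that \eqref{eq:nbhd} holds. Then $\frac12D(u)<|\hN(u)|\le\frac32D(u)$ and $J(\hN(u),N(u))\le4\delta$ for all $u$. Hence, for all $v,w\in V$,
\begin{equation}\label{eq:J}
\big|J(\hN(v),\hN(w))-J(N(v),N(w))\big|\le8\delta\le\kappa/2 .
\end{equation}

\emph{Every true edge is present.} Let $d(u,v)\le1$. By (G2), each $w\in V(v,t_0)$ has $J(N(v),N(w))\le\psi(t_0)=\kappa/2$, so $w\in\mathcal T(v)$ by \eqref{eq:J}. By \eqref{eq:lens}, the set $\B(u,1)\cap\B(v,t_0)$ contains a ball of radius $t_0/2$. Thus (G1) gives $|N(u)\cap\mathcal T(v)|\ge\varphi(t_0/2)D(u)\ge16\delta D(u)$. It follows that $|\hN(u)\cap\mathcal T(v)|\ge12\delta D(u)\ge8\delta|\hN(u)|$.

\emph{No long edge is present.} Let $d(u,v)>1+\eps$ and $w\in N(u)$. By \eqref{eq:lens}, the set $\B(w,1)\cap\B(u,\eps)$ contains a ball of radius $\eps/2$, and this ball is disjoint from $\B(v,1)$. By (G1), $|N(w)\setminus N(v)|\ge2\kappa D(w)$, so
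\[
J(N(v),N(w))\ge1-\frac{|N(v)\cap N(w)|}{D(w)}\ge2\kappa .
\]
By \eqref{eq:J}, $w\notin\mathcal T(v)$. Thus $N(u)\cap\mathcal T(v)=\emptyset$, and $|\hN(u)\cap\mathcal T(v)|\le4\delta D(u)<8\delta|\hN(u)|$.

\emph{Distances.} The inclusion $\tG\subseteq\fG$ gives $d_\fG\le d_\tG$. If $d_\fG(u,v)=h$ with $1\le h<\infty$, then $d(u,v)\le(1+\eps)h$. Cut a geodesic from $u$ to $v$ into $\lceil(1+2\eps)h\rceil$ equal pieces. Each piece has length at most $\frac{1+\eps}{1+2\eps}\le1-\frac\eps2\le1-2\rho$. By (G3), we may replace each interior cut point by a node within distance $\rho$ of it. Consecutive nodes are then equal or adjacent in $\tG$.
\end{proof}

\section{Finding seeds, and the combined result}\label{sec:seeds}

Split $V$ by labels into halves $V_1$ and $V_2$. If we find a seed in $V_1$ by reading only $Y[V_1]$, it can serve as $S_u$ for every $u\in V_2$, and symmetrically. So we describe the search in $V_1$. Each method below generates a list of candidates and returns any candidate that is a seed, or the empty set if there is none. \textsf{Assumption-S} is in force throughout.

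Choose $x_0$ such that $B_0=\B(x_0,1/2)$ has mass $\smax$, and put $K=V_1\cap B_0$. Then $A=1$ on $K\times K$. Since $k\ge C\ln n$, Chernoff's bound gives $|K|\ge k/4$ with high probability. Also $\lceil m/\eta\rceil\le2\eta k\le k/16$. On $\Ev_2$ we have $Y(S,S)\ge(|S\cap K|/|S|)^2-\eta$ whenever $|S|\ge m$. This gives the following criterion:
\begin{equation}\label{eq:crit}
|S\cap K|\ge k/16\quad\text{and}\quad\big(|S\cap K|/|S|\big)^2\ge2\zeta\qquad\Longrightarrow\qquad S\text{ is a seed.}
\end{equation}

\begin{lemma}[Exhaustive search]\label{lem:brute}
With high probability a seed is found in time $n^{O(C\ln n/\lambda)}$.
\end{lemma}

\begin{proof}
Try all subsets of $V_1$ of size $\lceil m/\eta\rceil=O(C\ln n/\lambda)$. On $\Ev_2$, any such subset $S$ of $K$ has $Y(S,S)\ge1-\eta\ge\zeta$.
\end{proof}

For the second method we use a bound of Bandeira and van Handel \cite[Corollary 3.12 and Remark 3.13]{BvH}. Let $H$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded in absolute value by $\sigma_*$. Let $\sigma^2=\max_v\sum_w\mathrm E H_{vw}^2$. Then, for an absolute constant $c_0$, the operator norm satisfies
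\begin{equation}\label{eq:BvH}
\Prob\big[\|H\|>c_0\big(\sigma+\sigma_*\sqrt{\ln n}\big)\big]\le1/n .
\end{equation}

\begin{lemma}[Spectral search]\label{lem:spectral}
Let $\zeta=\frac12(32L^2)^{-2}$. If $\Delta\smax n\ge C\sqrt{nq(1-q)}$, then with high probability a seed is found in polynomial time.
\end{lemma}

\begin{proof}
For each $h\in\{1,\dots,n\}$, minimize $\|P-Y[V_1]\|$, up to an additive error $1$, over the matrices $P\in[0,1]^{V_1\times V_1}$ with all row sums at most $h$. This is a semidefinite program. The candidates are the sets $\{w:P_{vw}\ge1/2\}$ for $v\in V_1$.

Condition on a sample that satisfies $\Ev_1$ and $|K|\ge k/4$. We apply \eqref{eq:BvH} to $W$. By (G3), \eqref{eq:W} and $\lambda k\ge C\ln n$,
\[
\sigma^2\le\frac{nq(1-q)}{\Delta^2}+\frac{2L^2k}\lambda\le\frac{k^2}{C^2}+\frac{2L^2k^2}C,
\qquad \sigma_*\sqrt{\ln n}\le\frac kC .
\]
Hence $\|W\|\le4c_0Lk/\sqrt C\le k/40$ with high probability.

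Take $h=\max_{v\in V}D(v)\le2L^2k$. Then $A[V_1]$ is feasible, so $\|P-A[V_1]\|\le2\|W\|+1\le k/16$. Therefore
\[
\sum_{v,w\in K}(1-P_{vw})\le k|K|/16\le|K|^2/4 .
\]
Some $v\in K$ thus has $\sum_{w\in K}(1-P_{vw})\le|K|/4$. Its candidate $S$ satisfies $|S\cap K|\ge|K|/2\ge k/8$ and $|S|\le2h\le4L^2k$. By \eqref{eq:crit}, it is a seed.
\end{proof}

The third method applies when $q$ is much smaller than $1-p$. It can work even if all true degrees are logarithmic and the inserted degrees are polynomial.

\begin{lemma}[Caterpillar search]\label{lem:cat}
Fix $0<\tau_0<\tau_1<1$. There is $\zeta=\zeta(L,\tau_0,\tau_1)$ with the following property. If $1-p\ge(\smax n)^{-\tau_0}$ and $q\le n^{-\tau_1}$, then with high probability a randomized algorithm finds a seed in polynomial time. The exponent depends only on $\tau_0$ and $\tau_1$.
\end{lemma}

\begin{proof}
Choose a rational $\tau\in(\tau_0,\tau_1)$, and let $\ell\ge2$ be its denominator in lowest terms. Put
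\[
\gamma=\tau_1-\tau,\qquad M=\lceil2/\gamma\rceil,\qquad \zeta=\tfrac12\big(32(8\ell+16)^\alpha\big)^{-2}.
\]
Let $e_0=0$. For $1\le j\le\ell$, call step $j$ \emph{spreading} if $e_{j-1}\le\tau$, and then put $e_j=e_{j-1}+1-\tau$. Otherwise call it \emph{cutting}, and put $e_j=e_{j-1}-\tau$. Then $e_j\in(0,1]$ and $e_j\equiv-j\tau\pmod1$. Hence $e_\ell=1$, and $1/\ell\le e_j\le1-1/\ell$ for $0<j<\ell$. Steps $1$ and $\ell$ are spreading.

\emph{The algorithm.} We may use $k$, since all its possible values can be tried. Put $a=k^{-\tau}\ln k$. As $k\to\infty$, we have $a\le k^{-\tau_0}\le1-p$ for large $n$. Keep each edge of $\oG$ inside $V_1$ independently with probability $a/(1-p)$. In the resulting graph $G'$, true edges appear with probability $a$, and other pairs with probability at most $\min\{a,q\}$.

Split $V_1$ by labels into disjoint blocks of size $\Omega(n)$: a block $U$ with $|U|\ge|V_1|/2$, a block $U_0$, and blocks $U_{i,j}$ for $1\le i\le M$ and $1\le j<\ell$. Put $U_{i,\ell}=U$. Try every choice of distinct nodes $z_{i,j}\in U_0$, for $1\le i\le M$ and $0\le j<\ell$. For each choice, start from $S_{i,0}=\{z_{i,0}\}$ and put
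\[
S_{i,j}=\begin{cases}
\{v\in U_{i,j}:v\text{ has a }G'\text{-neighbor in }S_{i,j-1}\}&\text{if step }j\text{ is spreading},\\
\{v\in S_{i,j-1}:v\text{ is a }G'\text{-neighbor of }z_{i,j}\}&\text{if step }j\text{ is cutting}.
\end{cases}
\]
The candidate is $S=\bigcap_{i=1}^MS_{i,\ell}$. The total time is $n^{O(M\ell)}$.

For the analysis, condition on a sample for which $\Ev_1$ holds, every block has $\Omega(k)$ nodes in $B_0$, and $|U\cap B_0|\ge k/8$. This has high probability. Fix a choice with all $z_{i,j}\in B_0$. Different steps $(i,j)$ examine disjoint sets of pairs. So each step is independent of the earlier ones, and the $M$ runs are independent.

\emph{The candidate contains much of $K$.} We claim that with high probability $|S_{i,j}\cap B_0|\ge k^{e_j}$ for all $i$ and all $j<\ell$. This is true for $j=0$. Suppose it holds for $j-1$. In a spreading step, each node of $U_{i,j}\cap B_0$ is included independently with probability at least
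\begin{equation}\label{eq:spread}
1-\exp(-ak^{e_{j-1}})=1-\exp(-k^{e_j-1}\ln k).
\end{equation}
In a cutting step, each node of $S_{i,j-1}\cap B_0$ is kept independently with probability $a$. For $j<\ell$ we have $k^{e_j-1}\ln k=o(1)$, so in both cases $|S_{i,j}\cap B_0|$ has conditional mean $\Omega(k^{e_j}\ln k)$. Chernoff's bound proves the claim.

For $j=\ell$, the probability \eqref{eq:spread} equals $1-1/k$. By Markov's inequality, with high probability $S$ contains at least half of $U\cap B_0$. Thus $|S\cap K|\ge k/16$.

\emph{The candidate contains no distant node.} Write $\lesssim$ for an inequality that holds up to constants and powers of $\ln n$. Call a node \emph{$j$-far} if it lies outside $\B(x_0,j+1)$. By (G3), all but $O(k)$ nodes are $j$-far. Fix $i$. Let $f_j$ be the maximum of $\Prob[v\in S_{i,j}]$ over all nodes $v$, and let $g_j$ be its maximum over the $j$-far nodes (zero if there are none). We show by induction that
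\begin{equation}\label{eq:fg}
f_j\lesssim k^{e_j-1}\quad\text{and}\quad g_j\lesssim n^{e_j-1-\gamma}\qquad(1\le j\le\ell).
\end{equation}
These bounds imply $\mathrm E|S_{i,j}|\lesssim kf_j+ng_j\lesssim n^{e_j}$.

For $j=1$ we have $f_1\le a$ and $g_1\le q\le n^{-\tau-\gamma}$, as required. A cutting step gives $f_j\le af_{j-1}$ and $g_j\le qg_{j-1}$, which preserves \eqref{eq:fg}. In a spreading step with $j\ge2$,
\[
\Prob[v\in S_{i,j}]\le q\,\mathrm E|S_{i,j-1}|+a\sum_{w\in N(v)}\Prob[w\in S_{i,j-1}] .
\]
The first term is $\lesssim n^{e_j-1-\gamma}$, which is at most $k^{e_j-1}$ because $e_j\le1$ and $k\le n$. The second term is $\lesssim k^{1-\tau}f_{j-1}\lesssim k^{e_j-1}$. If $v$ is $j$-far, then every $w\in N(v)$ is $(j-1)$-far, and the second term is $\lesssim k^{1-\tau}g_{j-1}\lesssim n^{e_j-1-\gamma}$. This proves \eqref{eq:fg}.

By the independence of the runs, the expected number of $\ell$-far nodes in $S$ is $\lesssim n^{1-\gamma M}\le1/n$. So with high probability $S\subseteq V(x_0,\ell+1)$, and then $|S|\le2(8\ell+16)^\alpha k$ by (G3). By \eqref{eq:crit}, $S$ is a seed.
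\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
For every $L\ge2$ and $\eps\in(0,1/2]$ there is a constant $C$, at most polynomial in $1/\eps$ for fixed $L$, with the following property. Let $V$ be $n$ points sampled independently from an $L$-doubling probability measure on a compact geodesic space, in which every ball of radius $r/2$ has mass at least $s$. Let $\oG$ be the observed graph, with $p+q<1$, and suppose that
\[
\frac{(1-p-q)^2}{(1-p)(1-q)}\;sn\ \ge\ C\ln n .
\]
Then an algorithm with input $(\oG,p,q,L,\eps)$ returns a graph $\fG$ such that, with high probability,
\[
G^*_r\subseteq\fG\subseteq G^*_{(1+\eps)r}
\qquad\text{and}\qquad
d_\fG\le d_\tG\le\big\lceil(1+2\eps)\,d_\fG\big\rceil .
\]
In that case $\sqrt2\,d_\fG$ is a $\sqrt2$-approximation of $d_\tG$. The running time can be taken to be
\begin{enumerate}
\item[(a)] $n^{O(C\ln n/\lambda)}$ in general;
\item[(b)] polynomial in $n$, if $(1-p-q)\,\smax n\ge C\sqrt{nq(1-q)}$;
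\item[(c)] polynomial in $n$, if $1-p\ge(\smax n)^{-\tau_0}$ and $q\le n^{-\tau_1}$ for given constants $0<\tau_0<\tau_1<1$. Here the algorithm is randomized, and both $C$ and the exponent also depend on $\tau_0$ and $\tau_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\zeta$ from Lemma \ref{lem:spectral} in cases (a) and (b), and from Lemma \ref{lem:cat} in case (c). Take $C$ from \textsf{Assumption-S}. By Lemma \ref{lem:brute}, \ref{lem:spectral} or \ref{lem:cat}, with high probability we find a seed in each half of $V$, reading only the pairs inside that half. For each $u$, let $S_u$ be the set returned for the half that does not contain $u$. Theorem \ref{thm:seeded} then gives \eqref{eq:goal} with high probability. Since $\eps\le1/2$, this implies $d_\fG\le d_\tG\le2d_\fG$, that is, $\frac1{\sqrt2}d_\tG\le\sqrt2\,d_\fG\le\sqrt2\,d_\tG$.
\end{proof}

\paragraph{Discussion of the parameters.}
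In the range of \cite{PSTW} we have $\lambda\ge25/64$, $sn=\omega(\ln n)$ and $q\le s(sn/\ln n)^{1/4}=o(s^2n)$. So case (b) applies there for every fixed $\eps$. All distances up to $1/(2\eps)$ are recovered within an additive error of $1$. If $\lambda sn/\ln n\to\infty$, then in case (a) we may let $\eps$ tend to $0$ as a negative power of this ratio.

For constant $p$, $q$ and $\eps$, case (a) takes quasi-polynomial time, and it needs only that $sn$ be a large multiple of $\ln n$. An uneven density can make the problem easier. For example, let $\mu$ have density $2x$ on $[0,1]$, so that $s=r^2/4$ and $\smax\ge r$ for $r\le1$. For constant $p$, $q$ and $\eps$ and large $n$, the hypothesis of the theorem then implies (b). Recovery takes polynomial time even when some nodes have $O(\ln n)$ true neighbors and $\Theta(n)$ false ones.

\section{Limits of recovery}\label{sec:lower}

The lower bounds hold in the simplest space and allow unlimited computation. The lower bound on $s$ below is Assumption-R of \cite{PSTW}.

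\begin{theorem}\label{thm:lower}
Let $\mu$ be the uniform measure on the circle of length $1$, so that $L=2$ and $s=r$. Suppose that $\frac{12\ln n}{n-2}\le s<\frac1{10}$ and $p+q<1$. Let $d'$ be any estimator based on $\oG$, which may depend on all the parameters. In each of the following cases, $d'$ is a $c$-approximation of $d_\tG$ with probability $o(1)$:
\begin{enumerate}
\item[(i)] $\lambda sn\le\frac1{50}\ln n$ and $c<\sqrt{\frac1{2s}-1}$, which includes $c=2$;
\item[(ii)] $p+q\ge n^{-1/3}$ and $c<\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U$ consist of the first $h=\lfloor n^{0.4}\rfloor$ nodes. Put $t=1/2$ in case (i) and $t=1/n$ in case (ii). Generate the position of each $u\in U$ as $y_u+tb_u$, where $y_u$ is uniform and $b_u$ is an independent fair bit. Reveal to the estimator all the $y_u$ and the positions of all nodes outside $U$. Let $Q_u$ be the set of nodes outside $U$ that lie in exactly one of $\B(y_u,r)$ and $\B(y_u+t,r)$.

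Suppose that the law of the edges inside $U$ does not depend on the bits. Then the bits are independent given the data, and only the pairs $(u,w)$ with $w\in Q_u$ carry information about $b_u$. Let $\pi_u$ be the least error probability in guessing $b_u$ from these pairs. For any $U'\subseteq U$ determined by the revealed positions, all bits in $U'$ are guessed correctly with probability at most
\begin{equation}\label{eq:product}
\prod_{u\in U'}(1-\pi_u).
\end{equation}

(i) The Hellinger affinity of $\mathrm{Ber}(1-p)$ and $\mathrm{Ber}(q)$ is $\omega=\sqrt{(1-p)q}+\sqrt{p(1-q)}$. It satisfies
\[
1-\omega^2=\Big(\sqrt{(1-p)(1-q)}-\sqrt{pq}\Big)^2=\frac{\Delta^2}{\big(\sqrt{(1-p)(1-q)}+\sqrt{pq}\big)^2}\le\lambda .
\]
Affinities multiply over independent coordinates. Two laws with affinity $\omega'$ have total variation distance at most $\sqrt{1-\omega'^2}$, and any test between them has average error at least $\omega'^2/4$.

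Replace the edges inside $U$ by independent $\mathrm{Ber}(q)$ variables. If $U$ spans $j$ true edges, this changes the conditional law of $\oG$ by at most $\sqrt{1-(1-\lambda)^j}\le\sqrt{\lambda j}$ in total variation. Since $\mathrm Ej\le rh^2$, the joint law changes by at most $\sqrt{\lambda rh^2}=o(1)$. So we may use \eqref{eq:product}.

By Chernoff's bound, with high probability every $u\in U$ has $|Q_u|\le8rn$ and has a node $w_u\notin U$ in $\B(y_u,r)$. The hypotheses give $\lambda\le1/600$, so
\[
\pi_u\ge\tfrac14(1-\lambda)^{8rn}\ge\tfrac14e^{-16\lambda rn}\ge\tfrac14n^{-0.32}.
\]
Hence \eqref{eq:product} is $o(1)$ for $U'=U$. On the other hand, $d_\tG(u,w_u)=1$ if $b_u=0$, and $d_\tG(u,w_u)\ge\frac1{2r}-1>c^2$ if $b_u=1$. So a $c$-approximation determines every bit.

(ii) With probability $1-O(h^2/n)$, the $3h$ points $y_u$ and $y_u\pm r$ are pairwise more than $2/n$ apart. Condition on such $y_u$. Then the true edges inside $U$ do not depend on the bits, so \eqref{eq:product} applies. Moreover, the regions that define the sets $Q_u$ are disjoint, and each has measure $2/n$.

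Thus $\Prob[|Q_u|=1]\to2e^{-2}>1/4$, and $\Prob[|Q_u|=|Q_v|=1]\to(2e^{-2})^2$ for $u\ne v$. By Chebyshev's inequality, $U'=\{u\in U:|Q_u|=1\}$ has at least $h/4$ elements with high probability. For $u\in U'$ we have $\pi_u=(p+q)/2$, so \eqref{eq:product} is at most $e^{-(p+q)h/8}=o(1)$. A $c$-approximation with $c<\sqrt2$ separates distance $1$ from distance at least $2$. It therefore determines all true edges, and with them every bit in $U'$.
\end{proof}

\section{Concluding remarks}

For the model of \cite{PSTW} with known noise rates, the quantity $\lambda sn/\ln n$ decides, up to a constant and in the worst case over $L$-doubling spaces, whether the shortest path metric can be recovered. Above that level, the only step that may need more than polynomial time is finding a dense subgraph.

We do not prove that this step is hard outside cases (b) and (c) of Theorem \ref{thm:main}. The low-degree lower bounds in \cite{MWZ1,CGV} are evidence that these two conditions are close to the limit for efficient algorithms. It would also be useful to find the best dependence of $C$ on $L$ and $\eps$, to remove the need to know $p$ and $q$, and to replace the semidefinite programs by a procedure as cheap as the Jaccard filter.

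\begin{thebibliography}{99}\small

\bibitem{ACKS} I.~Abraham, S.~Chechik, D.~Kempe and A.~Slivkins. Low-distortion inference of latent similarities from a multiplex social network. \emph{SIAM J. Comput.} 44, 2015. arXiv:1202.0922.

\bibitem{AN} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 2006.

\bibitem{BvH} A.~S.~Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.

\bibitem{BCCFV} A.~Bhaskara, M.~Charikar, E.~Chlamtac, U.~Feige and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.

\bibitem{Buc} S.~M.~Buckley. Is the maximal function of a Lipschitz function continuous? \emph{Ann. Acad. Sci. Fenn. Math.} 24, 1999.

\bibitem{CLR} T.~T.~Cai, T.~Liang and A.~Rakhlin. On detection and structural reconstruction of small-world random networks. arXiv:1604.06474, 2016.

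\bibitem{CGV} A.~Carpentier, C.~Giraud and N.~Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities, I and II. arXiv:2509.15822 and arXiv:2511.21526, 2025.

\bibitem{CMSW} B.~Chin, E.~Mossel, Y.~Sohn and A.~S.~Wein. Stochastic block models with many communities and the Kesten--Stigum bound. arXiv:2503.03047, 2025.

\bibitem{CM} T.~H.~Colding and W.~P.~Minicozzi II. Liouville theorems for harmonic sections and applications. \emph{Comm. Pure Appl. Math.} 51, 1998.

\bibitem{GMZZ} C.~Gao, Z.~Ma, A.~Y.~Zhang and H.~H.~Zhou. Achieving optimal misclassification proportion in stochastic block models. \emph{J. Mach. Learn. Res.} 18, 2017.

\bibitem{GNW} J.~Gaudio, X.~Niu and E.~Wei. Exact community recovery in the geometric SBM. \emph{SODA}, 2024.

\bibitem{GV} O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165, 2016.

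\bibitem{HJM} H.~Huang, P.~Jiradilok and E.~Mossel. Denoising distances in metric measure spaces. arXiv:2606.18301, 2026.

\bibitem{KTW} M.~Kahle, M.~Tian and Y.~Wang. Local cliques in ER-perturbed random geometric graphs. \emph{ISAAC}, LIPIcs 149, 29:1--29:22, 2019. arXiv:1810.08383.

\bibitem{MWZ1} C.~Mao, A.~S.~Wein and S.~Zhang. Detection-recovery gap for planted dense cycles. arXiv:2302.06737, 2023.

\bibitem{MWZ2} C.~Mao, A.~S.~Wein and S.~Zhang. Information-theoretic thresholds for planted dense cycles. arXiv:2402.00305, 2024.

\bibitem{PSTW} S.~Parthasarathy, D.~Sivakoff, M.~Tian and Y.~Wang. A quest to unravel the metric structure behind perturbed networks. \emph{SoCG}, LIPIcs 77, 53:1--53:16, 2017. Numbering follows arXiv:1703.05475.

\bibitem{WS} D.~J.~Watts and S.~H.~Strogatz. Collective dynamics of `small-world' networks. \emph{Nature} 393, 1998.

\end{thebibliography}

\appendix
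\section{Regularity of the sample}\label{app:sample}

Thin annuli in a doubling geodesic space have small measure. This is the annular decay property of \cite{CM,Buc}. We repeat the known argument in order to fix the constants.

\begin{lemma}\label{lem:annulus}
For all $x\in X$ and $0<t\le1$,
\[
\mu\big(\B(x,1+t)\setminus\B(x,1-t)\big)\le L(6t)^\beta\mu(\B(x,1)).
\]
\end{lemma}

\begin{proof}
Put $R=1+t$ and $\Omega_h=\B(x,R)\setminus\B(x,R-h)$. Let $0<h\le R/3$. Choose a maximal set of points $z_i$ with $d(x,z_i)=R-2h$ and pairwise distances greater than $h$. The balls $\B(z_i,h/2)$ are disjoint and lie in $\Omega_{3h}\setminus\Omega_h$.

A geodesic from $x$ to a point $y\in\Omega_h$ passes through a point at distance $R-2h$ from $x$ and at most $2h$ from $y$. Hence the balls $\B(z_i,3h)$ cover $\Omega_h$. Doubling three times gives $\mu(\Omega_h)\le L^3\big(\mu(\Omega_{3h})-\mu(\Omega_h)\big)$, that is, $\mu(\Omega_h)\le3^{-\beta}\mu(\Omega_{3h})$.

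Apply this $\lfloor\log_3(R/2t)\rfloor$ times, starting from $h=2t$. We obtain $\mu(\Omega_{2t})\le(6t/R)^\beta\mu(\B(x,R))\le L(6t)^\beta\mu(\B(x,1))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Take a maximal subset of $X$ with pairwise distances greater than $\rho/2$. Partition $X$ into its Voronoi cells, breaking ties by a fixed order. Each cell has diameter at most $\rho$ and contains a ball of radius $\rho/4$. By \eqref{eq:doubling}, its measure is at least $(\rho/8)^\alpha s\ge\eta s$. So each cell is expected to contain at least $\eta sn\ge m\ge100\ln n$ nodes, and there are at most $n$ cells.

By Chernoff's bounds, with probability $1-O(n^{-2})$ every cell contains between $3/4$ and $2$ times its expected number of nodes. Assume this. For a non-empty Borel set $E$, let $E^+$ be the union of the cells that meet $E$. Each point of $E^+$ is within distance $\rho$ of a point of $E$, and
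\begin{equation}\label{eq:cells}
|V\cap E|\le2n\mu(E^+),\qquad |V\cap E^+|\ge\tfrac12n\mu(E)+1 .
\end{equation}

(G1) By \eqref{eq:cells} and \eqref{eq:doubling}, and since $\rho\le t/2$,
\[
\nu(x)\le2n\mu(\B(x,31))\le2n(248/t)^\alpha\mu(\B(y,t/2))\le4(248/t)^\alpha\big(|V(y,t)|-1\big).
\]
As $\alpha\ge1$, we have $4\cdot248^\alpha\le1000^\alpha$.

(G2) By \eqref{eq:cells} and Lemma \ref{lem:annulus} with $2t$ in place of $t$, the annulus contains at most $2nL(12t)^\beta\mu(\B(x,1))$ nodes. Also $D(x)\ge\frac n2\mu(\B(x,1/2))\ge\frac n{2L}\mu(\B(x,1))$. This gives the first bound. If $d(x,y)\le t$, then $N(x)\sd N(y)$ lies in the annulus by the triangle inequality.

(G3) The cell of $x$ contains a node. We have $D(x)\ge sn/2\ge m/(2\eta^2)\ge m/\eta$ and $D(x)\le2n\mu(\B(x,2))\le2L^2k$. Finally, \eqref{eq:doubling} gives $|V(x,R)|\le2n\mu(\B(x,R+1))\le2(8R+8)^\alpha k$.

(G4) Let $Z$ be a maximal subset of $X$ with pairwise distances greater than $1/4$. The balls $\B(z,1/8)$ for $z\in Z$ are disjoint, and by (G1) each contains at least two nodes. Hence $|Z|<n$. The ball $\B(x,2)$ is covered by the balls $\B(z,1/4)$ with $z\in Z\cap\B(x,9/4)$. For each such $z$, the ball $\B(z,1/8)$ lies in $\B(x,3)$, and by \eqref{eq:doubling} it has measure at least $96^{-\alpha}\mu(\B(x,3))$. So there are at most $96^\alpha\le1/(4\theta)$ such points $z$, and the pigeonhole principle finishes the proof.
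\end{proof}

\end{document}
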